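# Uniform Coding Is Not Optimal: Periodic Populations for Point Process Filtering at High Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A scalar diffusion is observed through Poisson neurons that share a tuning curve of prescribed width $\sigma$. We minimize the steady-state mean square error of the exact Bayesian filter over the distribution of preferred stimuli, with no parametric restriction, to second order in the high-rate limit. For Gaussian tuning and a standard Brownian state, we compare all stationary populations with mean total rate $R$. Up to $o(1/R)$, uniform coding has error $\sigma/\sqrt R+3/(8R)$, whereas the optimum is $\sigma/\sqrt R+\big(\frac38-\frac{7}{144e}\big)/R$. Every sequence of populations attaining this optimum converges to a random translate of the density $1+\cos(\theta/\sigma)$. We also treat confined diffusions with constant noise, including the Ornstein–Uhlenbeck process, for rate budgets $\lambda\to\infty$ and widths $\lambda^{-1/3}\ll\sigma\le\lambda^{-1/4}$. The same pattern appears there, under an envelope proportional to the $2/3$ power of the prior, and no unimodal population is optimal. The gain in error is of second order, but the change in the code is large: the total firing rate varies fourfold with the stimulus.

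## 1 Introduction

Most exact results on filtering from neural spike trains rest on *uniform coding*, the assumption that the total firing rate does not depend on the stimulus. With linear dynamics and Gaussian tuning curves that cover the space evenly, the posterior is Gaussian [1], and its error can be studied directly [2, 3]. Harel, Meir and Opper [4, 5] dropped this assumption. They derived an assumed density filter for Gaussian distributions of preferred stimuli, showed that the absence of spikes then carries information, and optimized the mean and variance of the population by simulation. Their work raises a basic question. Which population minimizes the error of the *exact* filter, and does a state-dependent total rate pay even when the prior favors no stimulus over another?

Theories based on Fisher information tie departures from uniformity to the prior, and assign homogeneous populations to flat or wide priors [6, 7, 8]. Fisher information is known to mislead when spikes are few [9, 2], but it is generally trusted when they are abundant. We show that it fails to identify the optimal population even in the limit of infinite rate. There is a spatial frequency at which the density of neurons can be modulated without changing the Fisher information anywhere. The amplitude at this frequency is decided by the next term of the Mean Square Error (MSE). For Gaussian tuning, that term drives the amplitude to its largest possible value.

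Our results concern scalar states, a prescribed tuning width and high rates. (i) For a class of smooth log-concave tuning curves, we prove a second-order lower bound on the filtering error and construct a closed-form decoder that matches it. (ii) For Gaussian tuning and a Brownian state, we find the optimal error over all stationary populations to second order, and prove that optimal populations break translation symmetry in a unique way. (iii) We do the same for confined diffusions and arbitrary populations of finite mass, which is the scalar setting of [4], in a range of narrow widths. The improvement over uniform coding is proportional to the mean square slope of the total firing rate, the quantity that makes silence informative in [4].

Small-noise expansions of nonlinear filters with Gaussian observation noise are developed in [10, 11]. Our first-order bound is the path-space Cramér–Rao bound of Bobrovsky and Zakai [12]. We refine it in the spirit of Bayesian Bhattacharyya bounds [13], choosing the test function as suggested by the Helffer–Sjöstrand representation of a variance [14]. The resulting correction is a dynamic counterpart of Efron's statistical curvature [15]. As far as we know, neither its value for point process filtering nor its consequences for encoding have appeared before.

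## 2 Problem formulation

### 2.1 Dense neural code

The state obeys $dX_t=A(X_t)\,dt+dW_t$ on $\mathbb R$, a constant noise gain having been absorbed into the unit of time. Given $X$, the spikes form a marked Poisson process $N$ with intensity

$$
\lambda\,\varphi\Big(\frac{X_t-\theta}{\sigma}\Big)\,f(d\theta)\,dt .
$$

The mark $\theta$ is the preferred stimulus of the firing neuron, and the measure $f$ is the *population*. We assume that $\varphi=e^{-U}$, where $U$ is even and smooth, $U''>0$, and every derivative of $U$ grows at most polynomially. Rescaling $\lambda$, we take $\int\varphi\,U'^2=1$. *Gaussian tuning* means that $\varphi$ is the standard normal density.

We consider two settings.

**Free state.** Here $A=0$ and $X_0=0$. The population is any stationary random measure of mean density one, independent of $X$ and known to the decoder. This includes Lebesgue measure, which is uniform coding, and periodic populations with a uniformly random phase. All these populations have the same mean firing rate.

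**Confined state.** Here $A$ is Lipschitz, $xA(x)\le C-cx^2$ with $c>0$, and $X_0$ has the stationary density $p\propto\exp(2\int A)$. The population is any probability measure.

### 2.2 Optimal encoding and decoding

Let $\mathcal N_t$ denote the spikes up to time $t$. The optimal decoder is the posterior mean, and the encoding problem is to minimize

$$
\mathcal E(f)=\limsup_{t\to\infty}\ \mathrm E\,\mathrm{Var}(X_t\mid\mathcal N_t,f).
$$

The small parameter is

$$
\varepsilon=(\lambda\sigma^3)^{-1/2},
$$

which will be the order of the posterior variance in units of $\sigma^2$. Populations may depend on $\lambda$ and $\sigma$. Convergence of measures is always vague convergence.

### 2.3 A frequency that Fisher information cannot see

The Fisher information of a population is its convolution with a rescaled copy of $k=\varphi U'^2$. This kernel is even and vanishes at the origin. Its Fourier transform $\hat k$ is therefore real, with $\hat k(0)=1$ and $\int\hat k=0$, so it has a zero $\omega>0$. Fix such a zero and, for $0\le a\le1$, put

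$$
\gamma=\int\varphi U'U''\sin(\omega y)\,dy,\qquad 
\kappa_a=\frac38\int\varphi\,U''^2\,dy-\frac{7}{144}\,a^2\gamma^2 .
$$

We call $\varphi$ *simple* if $\omega$ is the only positive zero of $\hat k$ and $\gamma\ne0$. Gaussian tuning is simple, with

$$
\hat k(s)=(1-s^2)e^{-s^2/2},\qquad \omega=1,\qquad \gamma=e^{-1/2},\qquad \kappa_a=\frac38-\frac{7a^2}{144e}.
$$

## 3 Neural decoding

### 3.1 The local filtering problem

For a measure $g$ on $\mathbb R$ and small $\delta>0$, set $T=(\log\delta)^2$. In the *local model*, $X$ is a standard Brownian motion on $[0,T]$ with $X_0=0$, and $N$ has intensity $\delta^{-2}\varphi(\delta X_t-\theta)\,g(d\theta)\,dt$. Its optimal error is $m(g,\delta)=\mathrm E\,\mathrm{Var}(X_T\mid N)$.

The original model without drift, started from a known state $x$, reduces to this one. Choose any reference density $b>0$ and let

$$
\delta^2=\varepsilon b^{-1/2},\qquad P=\sigma^2\delta^2,\qquad g(dy)=\frac{f(x+\sigma\,dy)}{\sigma b}. \tag{1}
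$$

Then move the origin to $x$, and measure time in units of $P$, states in units of $\sqrt P$ and marks in units of $\sigma$.

By convexity, $\varphi(y)\le Ce^{-3c_0|y|}$ for some $c_0>0$. Write $\|g\|=\int e^{-c_0|y|}g(dy)$ and $\langle h\rangle=(h\varphi)*g$. Three functions govern the error:

$$
j=\langle U'^2\rangle,\qquad \Gamma=\langle U'U''\rangle,\qquad V=\langle U''^2\rangle .
$$

The first is the Fisher information rate. A subscript $0$ on these functions denotes the value at the origin.

### 3.2 A closed-form decoder and a matching bound

Let

$$
G(s,t)=\frac{\sinh(s\wedge t)\cosh(T-s\vee t)}{\cosh T},\qquad u_t=G(T,t),\qquad (G\mu)_t=\int_0^TG(t,s)\,\mu(ds).
$$

Given a rough estimate $z$ of the state, form the observable measures

$$
Y_i(dt)=\delta\int U^{(i)}(\delta z-\theta)\,N(dt\times d\theta)-\delta^{-1}\langle U^{(i)}\rangle(\delta z)\,dt ,
$$

the linear smoother $w=-GY_1$, and the estimator

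$$
\hat X=z+w_T-\delta\int_0^Tu_t\Big[w_t\,Y_2(dt)+\tfrac12\Gamma(\delta z)\big(w_t^2+G(t,t)\big)dt\Big]. \tag{2}
$$

This formula commutes with translations of the stimulus axis, so it can be evaluated without knowing the initial state. Finally, put

$$
\Delta=\int_0^Tu_t^2\,\big(\mathrm E\,j(\delta X_t)-1\big)\,dt,\qquad 
\Psi(g)=\frac38V_0-\frac7{72}\Gamma_0^2-\frac7{36}\Gamma_0\,j'_0 .
$$

**Proposition 1.** *Fix $B>0$. The following hold as $\delta\to0$, uniformly in $g$ and $z$.*

*(i) If $\|g\|<\infty$, then $u_T+\Delta>0$ and $m(g,\delta)\ge u_T^2/(u_T+\Delta)$.*

*(ii) If $\|g\|\le B$ and $|j_0-1|\le\delta^{1/2}$, then*

$$
m(g,\delta)\ge u_T-\Delta+\delta^2\Psi(g)-o(\delta^2).
$$

*(iii) If $\|g\|\le B$, $|j-1|\le B\delta^3$ on $[-1,1]$, and $z$ is a constant with $|z|\le T$, then*

$$
\mathrm E(X_T-\hat X)^2=1+\delta^2\Psi(g)+o(\delta^2),
$$

*and $\mathrm E(X_T-\hat X)^4$ is bounded by a power of $T$.*

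The proof is in Appendix A.1.

### 3.3 Information from lack of spikes

Consider the patterns

$$
g_{a,\zeta}(dy)=\big(1+a\cos(\omega y+\zeta)\big)\,dy,\qquad 0\le a\le 1 .
$$

They all have $j\equiv1$. The mean of $V$ over a period is $\int\varphi U''^2$, and $\Gamma(y)=a\gamma\sin(\omega y+\zeta)$. Hence

$$
\frac1{2\pi}\int_0^{2\pi}\Psi(g_{a,\zeta})\,d\zeta=\kappa_a. \tag{3}
$$

For Gaussian tuning, everything is determined by the total rate $\ell=\langle1\rangle$, since $j=\ell+\ell''$, $V=\ell$ and $\Gamma=-\ell'$. When $j\equiv1$, the second-order error is

$$
\Psi=\tfrac38\,\ell-\tfrac7{72}\,\ell'^2 .
$$

The first term is the cost of a random number of spikes, and its average is fixed by the budget. The second term is a gain, available only when the total rate depends on the state.

At $a=1$ we have $\ell=1+e^{-1/2}\cos(y+\zeta)$, whose maximum is about $4.08$ times its minimum. The unmarked spike train carries Fisher information $\ell'^2/\ell$, with mean $1-\sqrt{1-1/e}\approx0.205$. About a fifth of the information thus comes from the mere presence or absence of spikes. Under uniform coding, none does.

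## 4 Optimal neural encoding

Throughout this section, $\zeta$ is uniform on $[0,2\pi)$.

### 4.1 A freely diffusing state

**Theorem 1.** *Consider the free state, and let $\varepsilon\to0$.*

*(a) For each $a\in[0,1]$, the population $f_a(d\theta)=(1+a\cos(\omega\theta/\sigma+\zeta))\,d\theta$ has error*

$$
\mathcal E(f_a)=\sigma^2\big(\varepsilon+\kappa_a\varepsilon^2+o(\varepsilon^2)\big).
$$

*In particular, if $\gamma\ne0$, uniform coding is not optimal for any sufficiently small $\varepsilon$.*

*(b) If $\varphi$ is simple, then*

$$
\inf_f\mathcal E(f)=\sigma^2\big(\varepsilon+\kappa_1\varepsilon^2+o(\varepsilon^2)\big).
$$

*(c) If $\varphi$ is simple and a sequence of populations attains the expansion in (b), then $f(\sigma\,dy)/\sigma$ converges in law to $g_{1,\zeta}$.*

For Gaussian tuning the mean total rate is $R=\lambda\sigma$, which gives the formulas in the abstract. Optimal populations form bands with period $2\pi\sigma$, and their limiting density vanishes between neighboring bands.

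### 4.2 A confined state

Let $Z=\int p^{2/3}$, $Z'=\int p^{1/3}$ and $F=p^{2/3}/Z$, and write

$$
\mathcal E_a=\sigma^2\big(Z^{3/2}\varepsilon+ZZ'\kappa_a\varepsilon^2\big)=Z^{3/2}\sqrt{\frac\sigma\lambda}+\frac{ZZ'\kappa_a}{\lambda\sigma}.
$$

**Theorem 2.** *Consider a confined state. Let $\varepsilon\to0$ with $\sigma\le\varepsilon^2$, that is, $\lambda^{-1/3}\ll\sigma\le\lambda^{-1/4}$.*

*(a) For each $a\in[0,1]$, the probability density*

$$
f_a(\theta)\propto\Big(F(\theta)+\frac{\varepsilon^{3/2}}{1+\theta^2}\Big)\Big(1+a\cos\frac{\omega\theta}\sigma\Big)
$$

*has error $\mathcal E_a+o(\sigma^2\varepsilon^2)$.*

*Suppose moreover that $\varphi$ is simple.*

*(b) The infimum of $\mathcal E(f)$ over all probability measures is $\mathcal E_1+o(\sigma^2\varepsilon^2)$.*

*(c) For any sequence of populations attaining (b), and $x$ drawn from $p$, the measure $f(x+\sigma\,dy)/(\sigma F(x))$ converges in law to $g_{1,\zeta}$.*

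*(d) Every sequence of unimodal densities has error at least $\mathcal E_0-o(\sigma^2\varepsilon^2)$.*

For an Ornstein–Uhlenbeck process, the envelope $F$ is Gaussian with $3/2$ times the prior variance. This agrees qualitatively with the wide-prior simulations of [4, 5]. By (d), however, no member of the Gaussian family used there is optimal in this regime.

Both theorems have the same proof structure. Averaged over the state, the term $\Delta$ in Proposition 1 is controlled by the budget. The remaining excess error is nonnegative for every population, however irregular, so Fatou's lemma applies to it. An excess of order $\delta^2$ forces $j\equiv1$ in the limit, which leaves only the patterns $g_{a,\zeta}$. Equation (3) then selects $a=1$. The details are in Appendices A.2–A.4.

## 5 Conclusions

In the high-rate regimes above, the scalar encoding problem of [4] with a prescribed Gaussian width has an explicit nonparametric solution. The prior determines the envelope of the optimal population. Its fine structure is periodic, does not depend on the prior, and persists when the problem is translation invariant. Informative silence is therefore a property of optimal codes even when no stimulus is favored.

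The improvement in MSE is small. For a free state its relative size is asymptotically $7\varepsilon/(144e)$, and yet it changes the optimal population by an amount of order one. We have not determined the optimum at moderate rates, for jointly optimized widths, or in higher dimensions. We also make no claim about the second-order accuracy of the assumed density filter itself.

## A Appendix

### A.1 Proof of Proposition 1

#### A.1.1 Setting and notation

For polynomially bounded $h$ we have $|\langle h\rangle(y)|\le C\|g\|e^{c_0|y|}$. For polynomials $h$ in the derivatives of $U$ we also have $\langle h\rangle'=\langle h'-U'h\rangle$. Define

$$
M_i(dt)=\delta\int U^{(i)}(\delta X_t-\theta)\,N(dt\times d\theta)-\delta^{-1}\langle U^{(i)}\rangle(\delta X_t)\,dt,
$$

$$
K(dt)=\big(j(\delta X_t)-1\big)dt+\delta M_2(dt),\qquad S=X+G(M_1-X\,dt).
$$

Given $X$, the $M_i$ are compensated Poisson integrals. They are centered, and the covariance measure of $M_i$ and $M_l$ is $\langle U^{(i)}U^{(l)}\rangle(\delta X_t)\,dt$ on the diagonal.

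Let $D_\eta$ denote differentiation with respect to the path $X$ in the direction $\eta$, with $N$ held fixed. Direct computation gives

$$
D_\eta M_1=\eta\,(dt+K),\qquad D_\eta M_2=\eta\,\big(\Gamma(\delta X)\,dt+\delta M_3\big),\qquad D_\eta S=\eta+G(\eta K). \tag{4}
$$

For $\|g\|\le B$, we write $\tilde O(r)$ for a quantity whose $L^n$ norm is at most $CrT^C$ for every $n$, with $C=C(n,B,\varphi)$. Functions on $[0,T]$ are measured in the supremum norm. When we call them Lipschitz, the Lipschitz constant is included. Measures are measured by $\sup_t|\mu[0,t]|$. We use two rules.

* If $h=\tilde O(1)$ is a continuous function determined by $X$, then $hM_i=\tilde O(1)$. This is the Burkholder–Rosenthal inequality for Poisson integrals, together with the boundedness of the exponential moments of $\delta\sup|X|$.
* If $\mu=\tilde O(r)$, then $G\mu$ is Lipschitz and $\tilde O(r)$. If also $\eta=\tilde O(r')$ is Lipschitz, then $\eta\mu=\tilde O(rr')$. Both follow from integration by parts in time, since $G(t,\cdot)$ and $\partial_tG(t,\cdot)$ are uniformly bounded and have uniformly bounded variation.

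Since $S-X$ is Lipschitz and $\tilde O(1)$, these rules give $SM_i=\tilde O(1)$.

#### A.1.2 Integration by parts

Given the spikes $(t_i,\theta_i)$, the posterior law of the path has Wiener density proportional to

$$
\exp\Big(-\sum_iU(\delta X_{t_i}-\theta_i)-\delta^{-2}\int\langle1\rangle(\delta X_t)\,dt\Big).
$$

This density is bounded, and its logarithmic derivative in the direction $\eta$ is $-\int\eta\,dM_1$. Also $\int\partial_sG(t,s)\,dX_s=X_t-\int G(t,s)X_s\,ds$. The Cameron–Martin formula therefore gives

$$
\mathrm E[\Phi S_t\mid N]=\mathrm E[D_{G(t,\cdot)}\Phi\mid N] \tag{5}
$$

whenever $\Phi$ is smooth in $X$ and grows, with its derivative, at most exponentially in $\sup|X|$. Every functional below has this property, and has finite moments of all orders.

Taking $\Phi=1$, $X_T$ and $S_T$ yields

$$
\mathrm E[S_T\mid N]=0,\qquad \mathrm E[X_TS_T]=u_T,\qquad \mathrm ES_T^2=u_T+\Delta .
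$$

Part (i) follows from the Cauchy–Schwarz inequality.

For the second-order bound we use a random direction. Let

$$
\nu=u\,\big(M_2-\tfrac12\Gamma_0S\,dt\big),\qquad v=-\delta\,G\nu,\qquad q=\int S\,d\nu .
$$

For fixed $N$, the measure $\nu$ has a density with respect to Lebesgue measure plus unit masses at the $t_i$. Apply (5) to $\Phi$ times this density at $t$, and integrate over $t$. By (4),

$$
\mathrm E[D_v\Phi\mid N]=\mathrm E[\Phi\,\psi_1\mid N],\qquad \psi_1=-\delta(q-\beta), \tag{6}
$$

where

$$
\beta=\int u_tG(t,t)\big[\Gamma(\delta X_t)\,dt+\delta M_3(dt)\big]-\frac{\Gamma_0}2\int u_t\Big[G(t,t)+\int G(t,s)^2K(ds)\Big]dt .
$$

Let $\psi=S_T+\psi_1$. Since $\mathrm E[\psi\mid N]=0$, every square-integrable estimator $\tilde X$ satisfies

$$
\mathrm E(X_T-\tilde X)^2=\mathcal B+\mathrm E(X_T-\tilde X-\psi)^2,\qquad \mathcal B=2\,\mathrm E[X_T\psi]-\mathrm E\psi^2. \tag{7}
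$$

#### A.1.3 Evaluation of the bound

Under the hypotheses of (ii), $K=\tilde O(\delta^{1/2})$ and $q=\tilde O(1)$, while $v=\tilde O(\delta)$ is Lipschitz. Moreover,

$$
\beta=\tfrac12\Gamma_0\int u_tG(t,t)\,dt+\tilde O(\delta^{1/2}). \tag{8}
$$

From (4) and (6),

$$
\mathrm E[X_T\psi_1]=\mathrm Ev_T,\qquad \mathrm E[S_T\psi_1]=\mathrm Ev_T+\mathrm E\int uv\,dK .
$$

Next,

$$
D_vq=\int u\,\big[D_vS\,(M_2-\Gamma_0S\,dt)+S\,D_vM_2\big]=\int uv\,dM_2+\tilde O(\delta^{3/2}),
$$

because the two terms $\Gamma_0Sv\,dt$ cancel. As $\psi_1$ is centered, (6) and (8) give

$$
\mathrm E\psi_1^2=-\delta\,\mathrm E[q\psi_1]+\tilde O(\delta^{5/2})=-\delta\,\mathrm E\int uv\,dM_2+\tilde O(\delta^{5/2}).
$$

Collecting terms,

$$
\mathcal B=u_T-\Delta-\delta\,\mathrm E\int uv\,dM_2-2\,\mathrm E\int uv\,\big(j(\delta X)-1\big)dt+\tilde O(\delta^{5/2}).
$$

Set $I_1=\int u_t^2G(t,t)\,dt$ and $I_2=\iint u_su_tG(s,t)^2\,ds\,dt$. The Poisson covariances give $\mathrm E[S_sM_2(dt)\mid X]=G(s,t)\Gamma(\delta X_t)\,dt$, and so

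$$
-\delta\,\mathrm E\int uv\,dM_2=\delta^2\big(V_0I_1-\tfrac12\Gamma_0^2I_2\big)+\tilde O(\delta^3).
$$

For the other integral, expand $j(\delta X_t)=j_0+\delta j_0'X_t+\tilde O(\delta^2)$. We have $\mathrm Ev_t=0$, and $\mathrm E[X_tS_s]=G(s,t)$ by (5). Hence

$$
-2\,\mathrm E\int uv\,\big(j(\delta X)-1\big)dt=-\delta^2\Gamma_0j_0'I_2+\tilde O(\delta^3).
$$

Now count time backwards from $T$. As $T\to\infty$, we have $u_s\to e^{-s}$ and $G(s,t)\to e^{-t}\cosh s$ for $s\le t$, with $u_s\le e^{-s}$ and $G\le1$. Thus

$$
I_1\to\int_0^\infty e^{-3s}\cosh s\,ds=\frac38,\qquad I_2\to\frac23\int_0^\infty e^{-4s}\cosh^2s\,ds=\frac7{36}.
$$

Therefore $\mathcal B=u_T-\Delta+\delta^2\Psi(g)+o(\delta^2)$, and (7) proves (ii).

#### A.1.4 Error of the decoder

Assume the hypotheses of (iii). Since $j''$ is bounded on $[-1,1]$, interpolation gives $j_0'=O(\delta^{3/2})$. Hence $j'(\delta X)=\tilde O(\delta)$. Also $j(\delta X)-1=\tilde O(\delta^3)$, so $\Delta=o(\delta^2)$.

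Put $\xi=X-z$. The measure $Y_i$ is $M_i$ evaluated on the path $X-\xi$, so Taylor's formula and (4) give

$$
Y_1=M_1-\xi\,dt-\delta\big(\xi M_2-\tfrac12\Gamma_0\xi^2dt\big)+\tilde O(\delta^2),\qquad Y_2=M_2-\Gamma_0\xi\,dt+\tilde O(\delta).
$$

The Taylor remainders, of third and second order respectively, are bounded in total variation. For this we use that $\delta^2\sum_i(1+|\delta X_{t_i}-\theta_i|)^n=\tilde O(1)$ for each $n$.

Let $\chi_t=1-\int G(t,s)\,ds=\cosh(T-t)/\cosh T$. The definition of $S$ reads $\xi-S=-G(M_1-\xi\,dt)-z\chi$. Therefore

$$
\xi=S+w-z\chi-\delta\,G\big(\xi M_2-\tfrac12\Gamma_0\xi^2dt\big)+\tilde O(\delta^2), \tag{9}
$$

with a Lipschitz remainder. The function $u\chi$ and its derivative are $O(e^{-T})$, so $u\,(\xi-S-w)$ is Lipschitz and $\tilde O(\delta)$. Substituting $S+w$ for $\xi$, and then using the expansion of $Y_2$, we get

$$
\int u\big(\xi M_2-\tfrac12\Gamma_0\xi^2dt\big)=q+\int u\big(wY_2+\tfrac12\Gamma_0w^2dt\big)+\tilde O(\delta).
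$$

Insert this in (9) at time $T$, and compare with (2), (6) and (8). Since $\Gamma(\delta z)=\Gamma_0+\tilde O(\delta)$,

$$
X_T-\hat X=\psi+\tilde O(\delta^{3/2}).
$$

Part (iii) follows from (7), since $u_T=\tanh T=1-o(\delta^2)$ and $\psi=\tilde O(1)$. ∎

### A.2 Limits of near-optimal populations

Define the excess error

$$
Q(g,\delta)=\delta^{-2}\big(m(g,\delta)-u_T+\Delta\big).
$$

The sets $\{\|g\|\le B\}$ are compact. The functionals $j_0$ and $\Psi$ are continuous on them, because their kernels are $o(e^{-c_0|y|})$.

**Claim.** *Let $(g_n,\delta_n)$ be random, with $\delta_n\to0$ uniformly and $\|g_n\|$ tight. Suppose that $g_n$ converges in law to a stationary $g$, and that $\mathrm EQ(g_n,\delta_n)$ is bounded. Then*

$$
\liminf_n\mathrm EQ(g_n,\delta_n)\ge\mathrm E\Psi(g).
$$

*If $\varphi$ is simple, then $g=g_{a,\zeta}$ for some random $a\in[0,1]$ and $\zeta$, and $\mathrm E\Psi(g)=\mathrm E\kappa_a$.*

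*Proof.* By Proposition 1(i),

$$
Q\ge\frac{\Delta^2}{\delta^2(u_T+\Delta)}\ge0 .
$$

On $\{\|g\|\le B\}$ we have $\Delta=\frac12(j_0-1)+\tilde O(\delta)$, and $\Delta$ is bounded. Hence $Q\ge c_B/\delta$ there whenever $|j_0-1|>\delta^{1/2}$. Together with Proposition 1(ii), this shows that $Q\ge\max(\Psi,0)-o(1)$ uniformly on that set. Tightness and Fatou's lemma give the stated inequality.

The bound $Q\ge c_B/\delta$ also shows that $j_0\to1$ in probability. By stationarity and continuity, $k*g\equiv1$ almost surely.

Since $k>0$ on $[1,2]$, it follows that $\sup_yg[y,y+1]<\infty$. Thus $g-dy$ is a tempered distribution, and its Fourier transform is annihilated by $\hat k$. If $\varphi$ is simple, this transform is supported on $\{\pm\omega\}$. So $g-dy$ is a combination of $e^{\pm i\omega y}$ with polynomial coefficients. The uniform bound makes the coefficients constant, and positivity of $g$ gives $a\le1$. By stationarity we may average $\Psi$ over a period, and (3) applies. ∎

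### A.3 Lower bounds and the shape of optimal populations

Revealing the state at an earlier time cannot increase the optimal error. By the Markov property, it also makes all earlier spikes irrelevant.

#### A.3.1 Free state

Use (1) with $b=1$, and reveal $x=X_{t-TP}$. The resulting $g$ has the stationary law of $f(\sigma\,dy)/\sigma$. Averaging over $g$ gives $\mathrm E\|g\|=2/c_0$ and $\mathrm E\Delta=0$. Therefore

$$
\mathcal E(f)\ge\sigma^2\big(\varepsilon+\varepsilon^2\,\mathrm EQ-o(\varepsilon^2)\big). \tag{10}
$$

Here $\|g\|$ is tight, and all its limits in law are stationary.

#### A.3.2 Confined state

Let $L=\log(1/\varepsilon)$. The assumptions on $A$ give $F(x)\le Ce^{-cx^2}$ and $|(\log F)'(x)|\le C(1+|x|)$. We shall use the following consequence of Girsanov's theorem.

**(G)** Start the diffusion and a Brownian motion at the same point $|x|\le L+1$, and run them for a time $s\le\sigma^2$. The likelihood ratio of either law with respect to the other is $1+O(L\sqrt s)$ in $L^2$.

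Indeed, $\mathrm E\exp(6\int_0^sA^2)=1+O(L^2s)$ under both laws. The ratio is unchanged when the spikes are included.

**Localization.** Put $\tau=\sigma^2\varepsilon^{1/5}$ and $\mathcal D=\{F\ge\varepsilon^{3/2}\}\subset[-L,L]$. Then $\int_{\mathcal D}F=1-o(\varepsilon)$. For $x\in\mathcal D$, define $\delta_x,P_x,T_x$ by taking $b=F(x)$ in (1). They satisfy $c\varepsilon\le\delta_x^2\le\varepsilon^{1/4}$ and $T_xP_x\le\tau/2$.

Reveal $x=X_{t-\tau}$. For $x\in\mathcal D$, the Bayes estimator of $X_t$ then has error $O(\sqrt\tau)$ in $L^4$. By (G), its MSE is at least the optimal MSE without drift, minus $CL\tau^{3/2}=o(\sigma^2\varepsilon^2)$.

In the model without drift, reveal also $x'=X_{t-T_xP_x}$, and let $g=f(x'+\sigma\,dy)/(\sigma F(x))$. Since $p(x)P_x=\sigma^2\varepsilon Z^{3/2}F(x)$,

$$
\frac{\mathcal E(f)}{\sigma^2\varepsilon Z^{3/2}}\ge\int_{\mathcal D}F(x)\,\big(1-\mathrm E\Delta+\delta_x^2\,\mathrm EQ\big)\,dx-o(\varepsilon), \tag{11}
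$$

where the expectations are over $x'$.

**The budget.** Let $\rho_s$ be the centered normal density of variance $s$, and let $h(y)=\sigma^{-1}\int k((y-\theta)/\sigma)f(d\theta)$, which is a probability density. At local time $T_x-r$ we have $u^2\le e^{-2r}$ and

$$
F(x)\,\mathrm E\,j(\delta_xX_{T_x-r})=(h*\rho_{\tau-rP_x})(x).
$$

For fixed $r$, define $s(x)=\tau-\min(r\sigma^2\varepsilon F(x)^{-1/2},\tau/2)$ on $[-L,L]$, and extend it by constants. It has Lipschitz constant at most $CL\tau$, and equals $\tau-rP_x$ when $x\in\mathcal D$ and $r\le T_x$. Since $|\partial_s\rho_s|\le C\rho_{2\tau}/\tau$ for $s\in[\tau/2,\tau]$,

$$
\int\rho_{s(x)}(x-y)\,dx\le\int\big[\rho_{s(y)}(x-y)+CL|x-y|\,\rho_{2\tau}(x-y)\big]dx\le1+CL\sqrt\tau .
$$

Integrate this against $h(y)\,dy$ and $e^{-2r}dr$, and use $\int u^2=\frac12-o(\varepsilon)$. We obtain $\int_{\mathcal D}F\,\mathrm E\Delta\,dx\le o(\varepsilon)$, uniformly in $f$. Thus (11) becomes

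$$
\mathcal E(f)\ge\sigma^2\Big(Z^{3/2}\varepsilon+\varepsilon^2Z\int_{\mathcal D}p^{1/3}\,\mathrm EQ\,dx-o(\varepsilon^2)\Big). \tag{12}
$$

**Tightness and stationarity.** Draw $x$ from the density proportional to $p^{1/3}1_{\mathcal D}$, and let $g^x=f(x+\sigma\,dy)/(\sigma F(x))$. Since $\int F(x)\|g^x\|\,dx=2/c_0$, the variables $\|g^x\|$ are tight. The measure $g$ is a translate of $g^x$ by $(x'-x)/\sigma$, which tends to zero in probability. So $\|g\|$ is also tight, and $g$ and $g^x$ have the same limits in law.

Translating $g^x$ by a fixed $y_0$ gives $g^{x+\sigma y_0}$ times $F(x+\sigma y_0)/F(x)$. This factor tends to one, and the total variation distance between the laws of $x$ and $x+\sigma y_0$ tends to zero. Every limit is therefore stationary.

#### A.3.3 Conclusion

Take any sequence of populations. In (10) and (12), it suffices to consider subsequences along which the averaged excess is bounded and $g$ converges in law. The Claim applies to these.

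For $f=f_a$, the limit is $g_{a,\zeta}$ with uniform phase. Then (3) gives the lower bounds in both parts (a).

For arbitrary populations and simple $\varphi$, the lower limit of the averaged excess is at least $\mathrm E\kappa_a\ge\kappa_1$. This gives the lower bounds in (b). Equality forces $a=1$ almost surely, and stationarity then makes the phase uniform. This proves Theorem 1(c), and Theorem 2(c) with $x$ drawn from $p^{1/3}/Z'$. Since $p\le Cp^{1/3}$, limits with $x$ drawn from $p$ are also concentrated on $a=1$. They are stationary by the same argument as above, so Theorem 2(c) follows.

If $f$ is unimodal, then on any fixed interval $g^x$ has a monotone density with probability tending to one. The limit is then monotone, so $a=0$. This proves Theorem 2(d).

### A.4 Upper bounds

It remains to prove the upper bounds in parts (a), since those in (b) are the case $a=1$. In the confined setting, write $f_a(\theta)=F_\varepsilon(\theta)(1+a\cos(\omega\theta/\sigma))$. An integration by parts shows that the oscillating term contributes $O(\sigma)$ to the normalization, so

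$$
F_\varepsilon(\theta)=\big(1+O(\varepsilon^{3/2})\big)\Big(F(\theta)+\frac{\varepsilon^{3/2}}{1+\theta^2}\Big).
$$

Treating $|\theta|\le L$ and $|\theta|>L$ separately gives $|(\log F_\varepsilon)'|\le CL$ everywhere.

In the free setting we may take $\sigma=\varepsilon^2$ by Brownian scaling. We then put $F_\varepsilon\equiv1$, add the known phase $\zeta$, and omit the condition $|\tilde x|\le L$ below.

Call an event *negligible* if its probability is $O(\varepsilon^n)$ for every $n$, uniformly for large $t$.

**The marks.** At state $x$, the rescaled mark $y=(\theta-x)/\sigma$ has density proportional to

$$
\varphi(y)\,\big(1+a\cos(\omega y+\omega x/\sigma)\big)\,e^{O(\sigma L|y|)} .
$$

It has exponential tails, uniformly in $x$, and the total rate is comparable to $\lambda\sigma F_\varepsilon(x)$. The mean mark $\bar\theta(x)$ satisfies $\bar\theta'(x)=\mathrm{Cov}(y,U'(y))\ge c>0$, because $U'$ is strictly increasing. Thus $\bar\theta$ has a Lipschitz inverse.

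**A coarse estimate.** Let $\tilde x$ be the mark of the last spike before $t-\sigma^2$, or $0$ if there is none. The total rate is at least $c\sigma^{-2}/(1+x^2)$ in the confined setting, and at least $c\sigma^{-2}$ in the free setting. By Jensen's inequality and the finite moments of $p$, an interval of length $s\sigma^2$ is silent with probability at most $C_ns^{-n}$ for every $n$.

Combine this with the moment bounds for the marks and for the increments of $X$. For large $t$, the quantity $\sup_{t-\sigma^2\le s\le t}|X_s-\tilde x|$ is then $O(\sigma)$ in every $L^n$. Outside a negligible event it is at most $\sigma\varepsilon^{-1/4}$, and $|\tilde x|\le L$.

If $|\tilde x|>L$, output $\tilde x$. Otherwise, define $\delta,P,T$ by taking $b=F_\varepsilon(\tilde x)$ in (1). Then $c\varepsilon\le\delta^2\le CL\varepsilon^{1/4}$, so $T$ is comparable to $L^2$ and $(T+1)P\le\sigma^2$. Let $t_0=t-TP$.

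**A finer estimate.** Let $z$ be $\bar\theta^{-1}$ of the average mark in $[t_0-P,t_0]$, or $\tilde x$ if that interval is silent. Outside a negligible event, the interval contains at least $c\delta^{-2}$ spikes, and $X$ oscillates on it by at most $T\sqrt P/2$. Given the path and the spike times, the marks are independent with means $\bar\theta(X_{t_i})$. Bernstein's inequality and the monotonicity of $\bar\theta$ therefore give $|z-X_{t_0}|\le T\sqrt P$ outside a negligible event.

**The final estimate.** Apply (2) on $[t_0,t]$, in the units of (1), and project the result onto $[\tilde x-\sigma/\varepsilon,\ \tilde x+\sigma/\varepsilon]$. The projection cannot increase the error when $X_t$ lies in this interval. It also ensures that negligible events contribute $o(\sigma^2\varepsilon^2)$ to the MSE.

Condition on the history up to $t_0$, on the event

$$
|\tilde x|\le L,\qquad |X_{t_0}-\tilde x|\le\sigma\varepsilon^{-1/4},\qquad |z-X_{t_0}|\le T\sqrt P .
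$$

The local population (1) at $x=X_{t_0}$ equals $g_{a,\,\omega X_{t_0}/\sigma}$ times a factor $\exp O\big(\sigma L(\varepsilon^{-1/4}+|y|)\big)$. Because $\sigma\le\varepsilon^2$, it satisfies the hypotheses of Proposition 1(iii) with a fixed $B$. By (G) and the fourth-moment bound, the drift changes the MSE by at most $CP\sigma LT^C=o(P\delta^2)$. The conditional MSE before projection is therefore

$$
P\big(1+\delta^2\,\Psi(g_{a,\,\omega X_{t_0}/\sigma})+o(\delta^2)\big).
$$

Outside a negligible event, $|X_t-X_{t_0}|\le T^2\sqrt P=o(\sigma)$ and $b=F_\varepsilon(X_t)(1+O(\varepsilon^{3/2}))$. Hence, for large $t$, the MSE is at most

$$
\sigma^2\,\mathrm E\bigg[\frac{\varepsilon\,(1+O(\varepsilon^{3/2}))}{F_\varepsilon(X_t)^{1/2}}+\varepsilon^2\,\frac{\Psi(g_{a,\,\omega X_t/\sigma})+o(1)}{F_\varepsilon(X_t)}\bigg]+o(\sigma^2\varepsilon^2).
$$

In the free setting the phase is uniform, and (3) finishes the proof.

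In the confined setting, $F_\varepsilon\ge(1-O(\varepsilon^{3/2}))F$ and $\int pF^{-1/2}=Z^{3/2}$, which handles the first term. For the second, $p/F_\varepsilon\to Zp^{1/3}$ in $L^1$ by dominated convergence. The Riemann–Lebesgue lemma and (3) show that this term is $\sigma^2\varepsilon^2(ZZ'\kappa_a+o(1))$. This completes the proofs of Theorems 1 and 2. ∎

## References

[1] I. Rhodes and D. Snyder. Estimation and control performance for space-time point-process observations. *IEEE Trans. Automatic Control*, 22, 1977.

[2] S. Yaeli and R. Meir. MSE-based analysis of optimal tuning functions predicts phenomena observed in sensory neurons. arXiv:1002.2251, 2010.

[3] A. Susemihl, R. Meir and M. Opper. Dynamic state estimation based on Poisson spike trains: towards a theory of optimal encoding. *J. Stat. Mech.*, 2013. arXiv:1209.5559.

[4] Y. Harel, R. Meir and M. Opper. An analytically tractable Bayesian approximation to optimal point process filtering. arXiv:1507.07813, 2015.

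[5] Y. Harel, R. Meir and M. Opper. Optimal encoding and decoding for point process observations: an approximate closed-form filter. arXiv:1609.03519, 2016.

[6] N. Brunel and J.-P. Nadal. Mutual information, Fisher information, and population coding. *Neural Computation*, 10, 1998.

[7] N. Harper and D. McAlpine. Optimal neural population coding of an auditory spatial cue. *Nature*, 430, 2004.

[8] D. Ganguli and E. Simoncelli. Efficient sensory encoding and Bayesian inference with heterogeneous neural populations. *Neural Computation*, 26, 2014.

[9] M. Bethge, D. Rotermund and K. Pawelzik. Optimal short-term population coding: when Fisher information fails. *Neural Computation*, 14, 2002.

[10] R. Katzur, B. Bobrovsky and Z. Schuss. Asymptotic analysis of the optimal filtering problem for one-dimensional diffusions measured in a low noise channel. *SIAM J. Appl. Math.*, 44, 1984.

[11] J. Picard. Nonlinear filtering of one-dimensional diffusions in the case of a high signal-to-noise ratio. *SIAM J. Appl. Math.*, 46, 1986.

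[12] B. Bobrovsky and M. Zakai. A lower bound on the estimation error for certain diffusion processes. *IEEE Trans. Information Theory*, 22, 1976.

[13] K. Koike. An integral Bhattacharyya type bound for the Bayes risk. *Communications in Statistics – Theory and Methods*, 35, 2006.

[14] B. Helffer and J. Sjöstrand. On the correlation for Kac-like models in the convex case. *J. Stat. Phys.*, 74, 1994.

[15] B. Efron. Defining the curvature of a statistical problem (with applications to second order efficiency). *Annals of Statistics*, 3, 1975.
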